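# Integrality of the Directed Cut Relaxation Is co-NP-Complete with One Steiner Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of the *directed Steiner tree* problem is a digraph with arc weights, a set of terminals and a root. One seeks a cheapest set of arcs along which every terminal can reach the root. The directed cut relaxation of this problem is integral when all vertices are terminals. Abdi, Feldmann, Guenin, Könemann and Sanità derived this and other sufficient conditions from Lehman's theorem, and asked which instances are integral.

Can such conditions be completed to a good characterization? We show that they cannot, unless NP = co-NP: deciding whether the relaxation is integral on a given digraph is co-NP-complete, even when exactly one vertex is not a terminal. With an unbounded number of non-terminal vertices, it is NP-hard to tell integral digraphs from those with integrality gap $\Omega(\log n)$. Unless $\mathrm{NP}\subseteq \mathrm{P/poly}$, no polynomial-time algorithm tells them from those with gap $\Omega(\log^2 n/(\log\log n)^2)$.

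## 1 Introduction

Let $D=(V,A)$ be a loopless digraph on $n$ vertices, with *terminals* $R\subseteq V$ and a *root* $r\in R$. The remaining vertices are *Steiner vertices*. We assume that each terminal has a dipath to $r$. A *Steiner tree* is a minimal arc set containing such a dipath for every terminal.

Write $\delta^+(U)$ for the set of arcs leaving $U\subseteq V$. Call $U$ *separating* if it contains a terminal but not the root. The minimal arc sets of the form $\delta^+(U)$ with $U$ separating are the *Steiner cuts*. The directed cut relaxation minimizes a weight function $w\in\mathbb R^A_+$ over

$$Q(D):=\{x\in\mathbb R_+^A:\ x(C)\ge 1\ \text{ for every Steiner cut } C\}. \tag{1}$$

The *integrality gap* $\operatorname{gap}(D)$ is the least $\gamma\ge1$ such that, for all $w\in\mathbb R^A_+$ and $x\in Q(D)$, some Steiner tree has weight at most $\gamma\, w^\top x$. Thus $Q(D)$ is integral exactly when $\operatorname{gap}(D)=1$.

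Abdi, Feldmann, Guenin, Könemann and Sanità [1] gave a uniform proof that $Q(D)$ is integral in four cases: when $|R|=2$, when $R=V$, when $D$ is acyclic with at most two Steiner vertices, and when $D$ is series-parallel. They suggested that a full description of the integral instances would be hard to obtain. We prove that this is so, and that the difficulty begins one vertex beyond the case $R=V$.

Call $D$ *quasi-bipartite* if no arc joins two Steiner vertices.

**Theorem 1.** *Deciding whether $Q(D)$ is integral is co-NP-complete, even when $|V-R|=1$. Moreover, for some constant $\varepsilon>0$, it is NP-hard to distinguish $\operatorname{gap}(D)=1$ from*

*(i) $\operatorname{gap}(D)\ge 4/3$, among digraphs with one Steiner vertex,*

*(ii) $\operatorname{gap}(D)\ge (s+2)/4$, among digraphs with $s$ Steiner vertices, for each fixed $s\geq 3$,*

*(iii) $\operatorname{gap}(D)\ge \varepsilon\log n$, among quasi-bipartite digraphs.*

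*Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm distinguishes $\operatorname{gap}(D)=1$ from*

*(iv) $\operatorname{gap}(D)\ge \varepsilon\log^2 n/(\log\log n)^2$, among all digraphs.*

In (iii) and (iv), $n$ is understood to be large. The theorem limits every possible extension of the conditions in [1]. Unless NP = co-NP, any sufficient condition for integrality with polynomially checkable certificates misses some integral digraph with one Steiner vertex.

Parts (i)–(iii) leave little room for improvement. Without Steiner vertices the gap is always 1. With one Steiner vertex it is at most $4/3$, and with $s$ it is at most $s+1$ (Proposition 3). On quasi-bipartite digraphs it is $O(\log n)$ [8]. So it is hard to tell the best digraphs in each class from the worst, exactly in (i) and up to a constant factor in (ii) and (iii).

### 1.1 Related work and outline

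Integrality for $R=V$ is due to Edmonds [6] and Fulkerson [9]. For the series-parallel case, see Goemans [10] and the references in [1]. Digraphs with large gaps were found by Zosin and Khuller [17], Halperin et al. [12], and Li and Laekhanukit [15].

Papadimitriou and Yannakakis [16] proved that recognizing integral polyhedra is hard. Ding, Feng and Zang [5] proved co-NP-completeness for set covering polyhedra.

The closest earlier result combines [5] with Proposition 12 of [1]. That proposition represents every set covering polyhedron by a *marked* digraph, in which certain arcs are free and carry no variable. So recognition is hard for marked digraphs.

This argument does not apply to $Q(D)$, because removing the marks can destroy integrality. For example, the sets $\{1,2,3\},\{2,3,4\},\{3,4,5\}$ define an integral covering polyhedron. But the digraph representing them contains the one representing $\{2,3\},\{2,4\},\{3,4\}$, so its polyhedron is not integral. Without their marks, these digraphs are facility location instances, and Baïou and Barahona [4] characterize integrality of the facility location relaxation by excluded odd cycles. We know of no earlier hardness result for the integrality of $Q(D)$ itself.

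Our reductions start from the two disjoint paths problem [7]. One of them replaces crossings in a grid by copies of a two-path instance, an idea of Guruswami et al. [11]. Its cylindrical layout is in the spirit of known examples in which directed cycles through prescribed vertices pairwise intersect but are hard to cover (see [13]). To prove integrality in that reduction we use the structure theory of [1], which rests on Lehman's theorem [14].

Section 2 collects the tools. Section 3 derives Theorem 1 from two constructions, and §4 carries them out. Section 5 gives two consequences and the remaining questions.

## 2 Arborescences, markings and Lehman's theorem

When $R=V$, a Steiner tree is called an *arborescence*. It is a choice of one outgoing arc at each vertex other than $r$, such that following the chosen arcs always leads to $r$.

**Theorem 2** (Edmonds [6], Fulkerson [9]). *Let $R=V$ and $w\in\mathbb Z^A_+$. The minimum weight of an arborescence equals the maximum length of a list of non-empty subsets of $V-\{r\}$, repetitions allowed, such that each arc $a$ leaves at most $w_a$ of them. In particular, $Q(D)$ is integral.*

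The following elementary bounds serve only to show that Theorem 1 is sharp.

**Proposition 3.** *If $D$ has $s$ Steiner vertices, then $\operatorname{gap}(D)\le s+1$. If $s=1$, then $\operatorname{gap}(D)\le 4/3$.*

*Proof.* Fix $w\ge0$ and $x\in Q(D)$, and let $\tau$ be the minimum weight of a Steiner tree. Regard $x$ as a vector of capacities. As long as some Steiner vertex has maximum flow less than $1/(s+1)$ to the root, delete it. Each deletion lowers the maximum flow of a terminal by less than $1/(s+1)$. In the end, every remaining vertex can send $1/(s+1)$ to the root. Theorem 2, applied to $(s+1)x$ on the remaining digraph, gives $\tau\le(s+1)w^\top x$.

Now let $v$ be the only Steiner vertex and put $p=x(\delta^+(v))$. Write $w^\top x=a+b$, where $a$ is the contribution of $\delta^+(v)$. If $p\ge1$, Theorem 2 gives $\tau\le a+b$. So assume $p<1$.

Dividing the entries on $\delta^+(v)$ by $p$ and applying Theorem 2 gives $p\tau\le a+pb$. This inequality is trivial if $p=0$.

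Next, the cut inequalities for sets containing $v$ show that $x/(1-p)$, restricted to the arcs of $D-v$, lies in $Q(D-v)$. Hence $(1-p)^2\tau\le(1-p)b$. Adding the two inequalities gives $(1-p+p^2)\tau\le a+b$, and $1-p+p^2\ge 3/4$. $\square$

A *marking* of $D$ is a pair $(D',\Gamma)$, where $D'$ arises from $D$ by deleting arcs and $\Gamma\subseteq A(D')$. We require that every terminal can still reach $r$ in $D'$. As in [1], arcs of $\Gamma$ are *active* and the other arcs of $D'$ are *inactive*.

A Steiner tree of the marking is a minimal subset of $\Gamma$ that, together with the inactive arcs, contains a Steiner tree of $D'$. The Steiner cuts of the marking are those of $D'$ that lie in $\Gamma$. They are exactly the minimal sets meeting all its Steiner trees [1, Proposition 5]. The polyhedron in $\mathbb R^\Gamma_+$ and the gap are defined as before, so both depend only on the family of Steiner trees.

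**Remark 4.** *Every marking of $D$ satisfies $\operatorname{gap}(D',\Gamma)\le\operatorname{gap}(D)$.*

*Proof.* Take weights on $\Gamma$ and a point of the polyhedron of the marking. Give inactive arcs weight 0 and value 1. Give deleted arcs a sufficiently large weight and value 0. This produces a point of $Q(D)$ with the same objective value, and the minimum weight of a Steiner tree is unchanged. $\square$

The next statement collects what we need from the analysis of minimally non-ideal clutters in [1].

**Proposition 5** (Abdi et al. [1]). *Suppose $Q(D)$ is not integral. Then there are a marking $(D',\Gamma)$ and separating sets $U_1,\dots,U_m$, with $C_j:=\delta^+_{D'}(U_j)\subseteq\Gamma$, such that:*

*(L1) $|C_j|\ge2$ for all $j$;*

*(L2) for all distinct $a,b\in\Gamma$, some $C_j$ contains $a$ but not $b$, and some Steiner tree of $(D',\Gamma)$ contains $a$ but not $b$;*

*(L3) for all $j$, each terminal in $U_j$ has a dipath in $D'[U_j]$ to each vertex of $U_j$;*

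*(L4) for some $i,j$, the set $U_i\cap U_j$ is non-empty and contains no terminal.*

Here the marking represents a minimally non-ideal minor, and the $U_j$ are the sets chosen at the start of §4 of [1]. In the numbering of that paper, (L1) and (L2) are from Proposition 4, (L3) is Remark 9, and (L4) combines Lemmas 7 and 8.

## 3 A restatement in terms of disjoint paths

A *linkage instance* is a digraph $H$, without loops or parallel arcs, with distinct vertices $s_1,s_2,t_1,t_2$ such that:

- no arc enters $s_1$ or $s_2$, and no arc leaves $t_1$ or $t_2$;
- there are an $s_1t_1$-dipath and an $s_2t_2$-dipath;
- every vertex has a dipath to $t_1$ or $t_2$.

Call $H$ *linked* if the $s_1t_1$-dipath and the $s_2t_2$-dipath can be chosen vertex-disjoint.

**Theorem 6** (Fortune, Hopcroft and Wyllie [7]). *Deciding whether a linkage instance is linked is NP-complete.*

The three listed conditions are harmless. For the first, attach four new end vertices. If the second fails, the answer is no, and we substitute a fixed instance that is not linked. For the third, delete the offending vertices.

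A *tree instance* is a digraph $G$ without parallel arcs, with a root $r$ and at least two other terminals, such that:

- each Steiner vertex has one outgoing arc, and these arcs form a tree on the Steiner vertices and $r$, directed towards $r$;
- every other arc goes from a non-root terminal to a Steiner vertex.

These are the usual encodings of group Steiner tree instances on trees. The digraphs that represent set covering problems in [1, Proposition 12] have this form, with a star as the tree.

**Theorem 7.** *Let $H$ be a linkage instance.*

*(a) One can construct in polynomial time a digraph $D$ with one Steiner vertex and the following properties. If $H$ is linked, then $\operatorname{gap}(D)\ge4/3$. Otherwise $Q(D)$ is integral, and the system in (1) is totally dual integral.*

*(b) Given also a tree instance $G$, one can construct in polynomial time a digraph $D$ with the following properties. If $H$ is linked, then $\operatorname{gap}(D)\ge\operatorname{gap}(G)$. Otherwise $Q(D)$ is integral. The digraph $D$ has the same Steiner vertices as $G$, with the same outgoing arcs. It has at least $|V(H)|$ and at most $O((|V(G)|+|V(H)|)^3)$ vertices.*

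For part (iv) of Theorem 1 we use the following result. It is stated in [12] for the flow relaxation, which is equivalent to (1) by the max-flow min-cut theorem.

**Theorem 8** (Halperin et al. [12]). *For all large $N$, there is a tree instance with at most $N$ vertices and gap $\Omega(\log^2N/(\log\log N)^2)$.*

*Proof of Theorem 1, assuming Theorem 7.* Non-integrality is certified by a fractional vertex of $Q(D)$, together with $|A|$ linearly independent cut or non-negativity inequalities that are tight at it. This certificate has polynomial size, and membership in $Q(D)$ can be checked by maximum flow computations. So the problem is in co-NP. Theorems 6 and 7(a) give co-NP-hardness and part (i).

For the other parts we apply Theorem 7(b) to a suitable $G$. By subdividing arcs, we may assume that $N:=|V(H)|$ is large. In (ii) and (iii), each Steiner vertex of $G$ has an arc of weight 1 to the root, and all other arcs have weight 0. In these cases $D$ is quasi-bipartite.

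**(ii)** Take $s$ Steiner vertices and put $c=\lceil s/2\rceil$. For each set of $c$ Steiner vertices, add a terminal with arcs to its members. A Steiner tree has weight at least $s-c+1$. The point with value $1/c$ on arcs into $r$ and 1 elsewhere lies in $Q(G)$. Hence
$$\operatorname{gap}(G)\ge c(s-c+1)/s\ge(s+2)/4.$$

**(iii)** We use a standard set cover example. Let $q=\lceil\log_2N\rceil$. For each non-zero vector of $\mathbb F_2^q$, take one Steiner vertex and one terminal. Join a terminal to a Steiner vertex when their inner product is 1.

Any set of fewer than $q$ vectors is orthogonal to some non-zero vector, so a Steiner tree has weight at least $q$. The point with value $2^{1-q}$ on arcs into $r$ and 1 elsewhere lies in $Q(G)$ and has weight less than 2. Hence $\operatorname{gap}(G)\ge q/2$, while $n=O(N^3)$.

**(iv)** Take $G$ from Theorem 8. Again $N\le n=O(N^3)$. Since $G$ depends only on $N$, it can be supplied as advice of polynomial length. A polynomial-time distinguishing algorithm would therefore put the problem of Theorem 6 in P/poly. $\square$

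## 4 A proof of the restatement

### 4.1 Part (a)

Let $D$ be obtained from $H$ by adding one vertex $v$ and the five arcs

$$s_1s_2,\qquad t_1t_2,\qquad t_1v,\qquad s_2v,\qquad vs_1 .$$

The terminals are the vertices of $H$, and the root is $t_2$.

**Lemma 9.** *If $H$ is linked, then $\operatorname{gap}(D)\ge4/3$.*

*Proof.* Let $P_1,P_2$ be vertex-disjoint dipaths in $H$, with $P_i$ from $s_i$ to $t_i$. We define a marking with three active arcs: the first arc $e_1$ of $P_2$, the arc $e_2=t_1t_2$, and the arc $e_3=vs_1$. The inactive arcs are:

- the remaining arcs of $P_1\cup P_2$;
- $s_1s_2$, $t_1v$ and $s_2v$;
- for each vertex of $H$ outside $P_1\cup P_2$, the first arc of a shortest dipath in $H$ from it to $P_1\cup P_2$.

All other arcs are deleted.

Every terminal reaches $s_2$, $t_1$ or the root along inactive arcs. So a set of active arcs connects all terminals exactly when it connects $s_2$ and $t_1$.

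Any two active arcs suffice. Indeed, $e_1$ connects $s_2$, and $e_2$ connects $t_1$, while $e_3$ lets each of $s_2,t_1$ reach the other. No single active arc suffices, because the arcs leaving $\{t_1,v\}$, $\{s_2,v\}$ and $V(P_1)\cup\{s_2,v\}$ are respectively $\{e_2,e_3\}$, $\{e_1,e_3\}$ and $\{e_1,e_2\}$.

Thus both the Steiner trees and the Steiner cuts of the marking are the three pairs of active arcs. With unit weights, each tree has weight 2, and the point $(\frac12,\frac12,\frac12)$ has weight $\frac32$. Apply Remark 4. $\square$

For the other direction we bypass $v$. Let $D^\circ$ be obtained from $D-v$ by adding the arcs
$$\alpha=t_1s_1,\qquad \beta=s_2s_1 .$$
All vertices of $D^\circ$ are terminals. The *type* of an arborescence $T$ of $D^\circ$ is $T\cap\{\alpha,\beta\}$. We write $\chi_T$ for its incidence vector, and call the arc of $T$ leaving a vertex the *$T$-arc* of that vertex.

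**Lemma 10.** *Suppose $H$ is not linked. Let $T$ and $T'$ be arborescences of types $\{\alpha\}$ and $\{\beta\}$. Then there are arborescences $T_0$ and $T_2$, of types $\emptyset$ and $\{\alpha,\beta\}$, with*
$$\chi_{T_0}+\chi_{T_2}=\chi_T+\chi_{T'} .$$

*Proof.* Since $\alpha\notin T'$, the $T'$-arc of $t_1$ is $t_1t_2$. Since $\beta\in T'$, we have $s_1s_2\notin T'$, so the $T'$-arc of $s_1$ lies in $H$. Since $\beta\notin T$, the $T$-arc of $s_2$ lies in $H$.

The only arc entering $s_2$ is $s_1s_2$. If it is not in $T$, then $s_2$ is a leaf of both arborescences, and exchanging their arcs at $s_2$ proves the lemma. So assume $s_1s_2\in T$.

Put $I=V(H)-\{s_1,s_2,t_1,t_2\}$. Every arc with tail in $I$ belongs to $H$ and has its head in $I\cup\{t_1,t_2\}$. Let $Z$ be the set of vertices of $I$ whose dipath to the root in $T$ avoids $t_1$. Following $T$, a vertex of $Z$ stays in $Z$ until it reaches $t_2$, and a vertex of $I-Z$ stays in $I-Z$ until it reaches $t_1$.

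As $T$ contains $t_1s_1$ and $s_1s_2$, its dipath from $s_2$ to the root avoids $t_1$. This is therefore an $s_2t_2$-dipath $P_2$ of $H$ whose inner vertices lie in $Z$.

Define $T_0$ and $T_2$ by choosing outgoing arcs as follows.

| | $t_1$ | $s_2$ | $s_1$ | vertices of $I-Z$ | vertices of $Z$ |
|---|---|---|---|---|---|
| $T_0$ | $t_1t_2$ | $T$-arc | $s_1s_2$ | $T$-arc | $T'$-arc |
| $T_2$ | $\alpha$ | $\beta$ | $T'$-arc | $T'$-arc | $T$-arc |

At every vertex, the two choices are its $T$-arc and its $T'$-arc. So the incidence vectors have the required sum, and the types are as stated. It remains to check that every vertex reaches the root.

In $T_0$, the vertex $t_1$ reaches the root, and hence so does every vertex of $I-Z$. A vertex of $Z$ follows $T'$ until it enters $(I-Z)\cup\{t_1,t_2\}$, so it reaches the root as well. Then so do $s_2$ and $s_1$.

In $T_2$, every vertex of $Z$ reaches the root. Each vertex of $(I-Z)\cup\{s_1\}$ follows $T'$ until it first meets $Z\cup\{t_1,t_2\}$. If the dipath from $s_1$ first met this set at $t_1$, it would be an $s_1t_1$-dipath of $H$ disjoint from $P_2$. Since $H$ is not linked, it first meets the set in $Z\cup\{t_2\}$. Hence $s_1$ reaches the root. So do $t_1$ and $s_2$, through $\alpha$ and $\beta$, and finally so do the vertices of $I-Z$. $\square$

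The lemma allows us to divide the weight of $vs_1$ between $\alpha$ and $\beta$ without lowering the optimum.

*Proof of Theorem 7, part (a).* By Lemma 9, we may assume that $H$ is not linked. Fix $w\in\mathbb Z_+^{A(D)}$ and put $W=w_{vs_1}$. In $D^\circ$, give $\alpha$ weight $w_{t_1v}$ and $\beta$ weight $w_{s_2v}$, and keep the other weights.

Let $\mu_\emptyset,\mu_\alpha,\mu_\beta,\mu_{\alpha\beta}$ be the minimum weights of arborescences of the four types, with value $\infty$ if a type does not occur. The value $\mu_\emptyset$ is finite. Put
$$\tau=\min\{\mu_\emptyset,\ \mu_\alpha+W,\ \mu_\beta+W,\ \mu_{\alpha\beta}+W\}.$$
Replacing $\alpha$ and $\beta$ by dipaths through $v$ shows that $D$ has a Steiner tree of weight at most $\tau$. We will find a list of $\tau$ Steiner cuts that uses each arc $a$ at most $w_a$ times.

Let $\lambda=\max\{0,\tau-\mu_\alpha\}$. This is an integer between 0 and $W$, and $\mu_\alpha+\lambda\ge\tau$. We claim that also $\mu_\beta+W-\lambda\ge\tau$. This is clear if $\lambda=0$ or $\mu_\beta=\infty$. Otherwise Lemma 10 gives
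$$\mu_\beta+W-\lambda=\mu_\alpha+\mu_\beta+W-\tau\ \ge\ \mu_\emptyset+(\mu_{\alpha\beta}+W)-\tau\ \ge\ \tau .$$

Increase the weight of $\alpha$ by $\lambda$ and that of $\beta$ by $W-\lambda$. Every arborescence of $D^\circ$ now has weight at least $\tau$. By Theorem 2, there are non-empty sets $X_1,\dots,X_\tau\subseteq V(H)-\{t_2\}$ such that the number of them left by any arc is at most its new weight.

If both $\alpha$ and $\beta$ leave $X_j$, replace $X_j$ by $\{t_1\}$. This is allowed, because $\delta^+_{D^\circ}(t_1)=\{\alpha,t_1t_2\}\subseteq\delta^+_{D^\circ}(X_j)$. We now turn each $X_j$ into a separating set of $D$.

- Suppose neither $\alpha$ nor $\beta$ leaves $X_j$. Take $X_j\cup\{v\}$ if $s_1\in X_j$, and $X_j$ otherwise. The set of leaving arcs is unchanged.
- Suppose $\alpha$ leaves $X_j$. Then $t_1\in X_j$ and $s_1,s_2\notin X_j$. Taking $X_j$ replaces $\alpha$ by $t_1v$ in the cut, and taking $X_j\cup\{v\}$ replaces it by $vs_1$. There are at most $w_{t_1v}+\lambda$ such sets. Make the first choice at most $w_{t_1v}$ times and the second at most $\lambda$ times.
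- Treat the sets left by $\beta$ in the same way, using $s_2v$ at most $w_{s_2v}$ times and $vs_1$ at most $W-\lambda$ times.

Each arc $a$ of $D$ leaves at most $w_a$ of the resulting sets, and the arcs leaving each set contain a Steiner cut. This gives an integer dual solution of value $\tau$. By weak duality, it and the Steiner tree found above are both optimal. As $w$ was arbitrary, the system in (1) is totally dual integral and $Q(D)$ is integral. $\square$

### 4.2 Part (b)

We begin with a sufficient condition for integrality. A *port* is a non-root terminal with an arc to a Steiner vertex. Consider the following properties of a digraph:

- (P1) each Steiner vertex has one outgoing arc, and these arcs form a tree on the Steiner vertices and $r$, directed towards $r$;
- (P2) each port has exactly two outgoing arcs, one to a Steiner vertex and one to a terminal;
- (P3) there are no two vertex-disjoint directed cycles that each contain a port.

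**Lemma 11.** *If $D$ satisfies (P1)–(P3), then $Q(D)$ is integral.*

*Proof.* Suppose not, and take $(D',\Gamma)$ and $U_1,\dots,U_m$ from Proposition 5. For a port $p$, let $b_p$ be its arc to a terminal. Let $P_p$ be the unique $pr$-dipath of $D$ that starts with its other arc.

**Claim 1.** *If $U_\ell$ contains a port $p$ and another terminal, then $b_p$ lies on a directed cycle with all vertices in $U_\ell\cap R$.*

*Proof.* By (L3), $D'[U_\ell]$ has dipaths in both directions between $p$ and the other terminal. By (P1), and since $r\notin U_\ell$, neither dipath visits a Steiner vertex. Together they form a closed walk in $U_\ell\cap R$ that uses $b_p$. $\diamond$

**Claim 2.** *If $U_\ell\cap R=\{p\}$ for a port $p$, then $C_\ell=\{b_p,f\}$ for some arc $f$ of $P_p$.*

*Proof.* By (L3), $U_\ell$ is the vertex set of an initial segment of $P_p$. The only arcs of $D$ leaving it are $b_p$ and the next arc of $P_p$. Both belong to $C_\ell$ by (L1). $\diamond$

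Take $U_i,U_j$ as in (L4). Each contains a terminal and a Steiner vertex, so by (L3) each contains a port. The sets $U_i\cap R$ and $U_j\cap R$ are disjoint. By Claim 1 and (P3), one of them consists of a single port, say $U_i\cap R=\{p\}$. By Claim 2, $C_i=\{b_p,f\}$ with $f$ on $P_p$.

By (L2), some $C_\ell$ contains $b_p$ but not $f$. Then $U_\ell$ contains $p$ but not the head of $b_p$, so Claim 1 forces $U_\ell\cap R=\{p\}$. By Claim 2, $C_\ell=\{b_p,f'\}$ for an arc $f'\ne f$ of $P_p$.

We have found two active arcs on $P_p$. By (P1), a dipath to the root that uses the earlier one also uses the later one. Hence every Steiner tree of $(D',\Gamma)$ containing the earlier arc contains the later arc. This contradicts (L2). $\square$

We now construct $D$. Let $u_1,\dots,u_k$ be the non-root terminals of $G$. Remove them, and keep the root, the Steiner vertices and the tree joining them. All vertices added below are terminals.

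Add vertices $(\ell,h)$ for $\ell\in\mathbb Z_{k^2}$ and $1\le h\le k$. We say that $(\ell,h)$ lies in *layer* $\ell$ and on *track* $h$. Layer $\ell$ is joined to layer $\ell+1$ by a subdigraph called *stage* $\ell$. To define it, write $\ell=(j-1)k+i$ with $1\le j\le k$ and $0\le i\le k-1$.

- If $i=0$, join $(\ell,1)$ to $(\ell+1,1)$ by a dipath with one new inner vertex $p_a$ for each arc $a$ leaving $u_j$ in $G$. Add an arc from $p_a$ to the head of $a$, and identify this new arc with $a$. On each other track $h$, add the arc from $(\ell,h)$ to $(\ell+1,h)$.
- If $i\ge1$, insert a new copy of $H$ with
$$s_1=(\ell,i),\qquad s_2=(\ell,i+1),\qquad t_1=(\ell+1,i+1),\qquad t_2=(\ell+1,i).$$
On each track $h\notin\{i,i+1\}$, add the arc from $(\ell,h)$ to $(\ell+1,h)$.

The $k$ stages with the same $j$ form *round* $j$. The ports of $D$ are the vertices $p_a$, and (P1) and (P2) hold. The number of vertices is as stated in Theorem 7(b).

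Fix an $s_1t_1$-dipath and an $s_2t_2$-dipath of $H$, not necessarily disjoint. Walk through the stages, using these dipaths in each copy of $H$. A round successively exchanges tracks $(1,2),(2,3),\dots,(k-1,k)$. It therefore sends track 1 to track $k$, and each track $h\ge2$ to track $h-1$.

Consequently, the walk starting at $(0,j)$ closes up after $k$ rounds. It is on track 1 at the start of round $j$, and at the start of no other round. Call this closed walk $Z_j$. Its ports are exactly the $p_a$ with $a$ leaving $u_j$.

The walks $Z_1,\dots,Z_k$ cover all layer vertices, and each of them contains a port. Every vertex in a copy of $H$ can reach a layer vertex. So every terminal of $D$ can reach the root.

**Lemma 12.** *If $H$ is not linked, then $D$ satisfies (P3).*

*Proof.* Suppose $Y$ and $Y'$ are vertex-disjoint directed cycles, each containing a port. Neither visits a Steiner vertex or the root, and each contains a vertex on track 1.

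Arcs entering layer $\ell$ belong to stage $\ell-1$, and arcs leaving it belong to stage $\ell$. So the layer vertices divide $Y$ and $Y'$ into *segments*, each running through one stage from one layer to the next. In particular, both cycles meet every layer.

The segments in stage $\ell$ are pairwise vertex-disjoint. They define a bijection from the vertices of $Y\cup Y'$ in layer $\ell$ to those in layer $\ell+1$.

This bijection preserves the order of the tracks. Indeed, a segment outside the copy of $H$ stays on its track, and a segment inside it starts and ends on the two adjacent tracks of that copy. So the order could change only if two segments were an $s_1t_1$-dipath and an $s_2t_2$-dipath in the copy. This is impossible, as $H$ is not linked.

Let $y_\ell$ be the vertex of $Y\cup Y'$ in layer $\ell$ with the least track number. The segment starting at $y_\ell$ then ends at $y_{\ell+1}$, so all the $y_\ell$ lie on the same cycle. But each of $Y$ and $Y'$ has a vertex on track 1, and any such vertex is one of the $y_\ell$. This is a contradiction. $\square$

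*Proof of Theorem 7, part (b).* If $H$ is not linked, then $Q(D)$ is integral by Lemmas 11 and 12.

If $H$ is linked, choose the two fixed dipaths to be vertex-disjoint. Then $Z_1,\dots,Z_k$ are vertex-disjoint directed cycles. Define a marking of $D$ as follows.

- The active arcs are the arcs of $G$, under the identification made in the construction.
- The arcs of the cycles $Z_j$ are inactive.
- Each non-root terminal outside these cycles lies in a copy of $H$. For each such terminal, the first arc of a shortest dipath from it to the cycles is inactive.
- All other arcs are deleted.

Along inactive arcs, each non-root terminal reaches one of the cycles, and no inactive arc leaves a cycle. So a set of active arcs connects all terminals exactly when, for each $j$, it contains a dipath from a port of $Z_j$ to $r$. This holds exactly when the same set contains a $u_jr$-dipath in $G$ for each $j$.

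The marking therefore has the same Steiner trees as $G$. By Remark 4, $\operatorname{gap}(D)\ge\operatorname{gap}(G)$. $\square$

## 5 Concluding remarks

A totally dual integral system with an integer right-hand side defines an integral polyhedron. So Theorem 7(a) has the following further consequence.

**Corollary 13.** *Deciding whether the system in (1) is totally dual integral is co-NP-hard, even for digraphs with one Steiner vertex.*

Theorem 1 also has a reading in network coding. Reverse all arcs and let the root multicast to the other terminals. For given capacities, the best rate with coding is the minimum capacity of a Steiner cut [3]. The best rate with routing alone is the value of a maximum fractional packing of Steiner trees. By linear programming duality, these agree for all capacities exactly when $Q(D)$ is integral (compare [2]). Hence it is NP-complete to decide whether coding beats fractional routing on a given digraph for some choice of capacities, even when only one node is neither the source nor a receiver.

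Both of our constructions use directed cycles and an unbounded number of terminals. They do not determine the complexity of recognizing integrality for acyclic digraphs, or for digraphs with a fixed number of terminals.

## Bibliography

[1] Abdi, A., Feldmann, A.E., Guenin, B., Könemann, J., Sanità, L.: Lehman's theorem and the directed Steiner tree problem. SIAM J. Discrete Math. **30**(1), 141–153 (2016)

[2] Agarwal, A. and Charikar, M.: On the advantage of network coding for improving network throughput. Proceedings of the IEEE Information Theory Workshop (2004)

[3] Ahlswede, R., Cai, N., Li, S.-Y.R., Yeung, R.W.: Network information flow. IEEE Trans. Inform. Theory **46**, 1204–1216 (2000)

[4] Baïou, M. and Barahona, F.: On the integrality of some facility location polytopes. SIAM J. Discrete Math. **23**, 665–679 (2009)

[5] Ding, G., Feng, L., Zang, W.: The complexity of recognizing linear systems with certain integrality properties. Math. Program. **114**, 321–334 (2008)

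[6] Edmonds, J.: Optimum branchings. J. Res. Nat. Bur. Standards **71B**, 233–240 (1967)

[7] Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theoret. Comput. Sci. **10**, 111–121 (1980)

[8] Friggstad, Z., Könemann, J., Shadravan, M.: A logarithmic integrality gap bound for directed Steiner tree in quasi-bipartite graphs. Proceedings of SWAT (2016), arXiv:1604.08132

[9] Fulkerson, D.R.: Packing rooted directed cuts in a weighted directed graph. Math. Program. **6**, 1–13 (1974)

[10] Goemans, M.X.: Arborescence polytopes for series-parallel graphs. Discrete Appl. Math. **51**, 277–289 (1994)

[11] Guruswami, V., Khanna, S., Rajaraman, R., Shepherd, B., Yannakakis, M.: Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. J. Comput. System Sci. **67**, 473–496 (2003)

[12] Halperin, E., Kortsarz, G., Krauthgamer, R., Srinivasan, A., Wang, N.: Integrality ratio for group Steiner trees and directed Steiner trees. SIAM J. Comput. **36**, 1494–1511 (2007)

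[13] Kakimura, N. and Kawarabayashi, K.: Packing directed circuits through prescribed vertices bounded fractionally. SIAM J. Discrete Math. **26**, 1121–1133 (2012)

[14] Lehman, A.: The width-length inequality and degenerate projective planes. In: Polyhedral Combinatorics, DIMACS Series in Discrete Math. and Theoretical Computer Science **1**, 101–105 (1990)

[15] Li, S. and Laekhanukit, B.: Polynomial integrality gap of flow LP for directed Steiner tree. Proceedings of SODA (2022), arXiv:2110.13350

[16] Papadimitriou, C.H. and Yannakakis, M.: On recognizing integer polyhedra. Combinatorica **10**, 107–109 (1990)

[17] Zosin, L. and Khuller, S.: On directed Steiner trees. Proceedings of SODA, 59–63 (2002)
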